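# ONLINE CAPACITATED $k$-CENTER CLUSTERING: A DOUBLY LOGARITHMIC RATIO, AND NO CONSTANT ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $k$ centers with capacities in a metric space. Points arrive over time, and each must be assigned to a center immediately and permanently. The goal is to minimize the maximum radius. An algorithm is bi-criteria $(\rho,c)$-competitive if it exceeds the capacities by a factor of at most $c$ and the optimal radius by a factor of at most $\rho$. The best earlier ratios that we know of for constant $c$ are linear in $k$. We present a deterministic fully online algorithm that is $(O(\log\log k),3)$-competitive in every metric space and $(O(\log d),3)$-competitive in $\mathbb R^d$. We also prove that no constant bi-criteria ratio exists. For every constant $c$, every randomized algorithm has $\rho=\Omega(2^{\log^*k})$ in general metrics and $\rho=\Omega(2^{(\log^*d)/2})$ in Euclidean space. This holds even if the optimal radius and the number of points are known in advance.

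*2020 Mathematics Subject Classification.* Primary: 68W27; Secondary: 90C27.

*Key words and phrases.* Capacitated $k$-center, online clustering, bottleneck matching, resource augmentation.

## 1. Introduction

In capacitated $k$-center clustering, a set $S$ of $k$ centers serves a set $P$ of points, and center $s$ can take at most $u(s)$ points. Once the centers are fixed, the problem is

$$\min_{\pi:P\to S,\ |\pi^{-1}(s)|\le u(s)}\ \ \max_{p\in P}\ \operatorname{dist}(p,\pi(p)).$$

Offline, this is a matching problem, and constant approximations are known even when the centers must also be chosen [6, 8].

Yang, Xu, Xu and Zhang [14] studied online $k$-center clustering with irrevocable assignments and asked whether a constant bi-criteria ratio exists. Their model has no capacities, and its second criterion is the number of centers. There the obstacle is the unknown scale of the input. A known optimal radius allows a simple threshold rule with ratio 2, while points at rapidly growing distances force arbitrarily many centers (cf. [13, 14]).

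We ask the same question for capacitated centers, with capacity as the second criterion. Here the assignment itself is the obstacle, so we take the centers as given. We call this problem online capacitated $k$-center clustering (OCKCC). For unit capacities it is known as online bottleneck matching.

With unit capacities and no augmentation, the optimal ratio is $\Theta(k)$ [11]. For the *sum* of the distances, Kalyanasundaram and Pruhs [12] proved that doubling the capacities gives a constant ratio. Anthony and Chung [1] examined augmentation for the maximum distance, and found linear ratios for all three algorithms they analyzed: Greedy, Permutation and Balance. At the other extreme, if a known radius may not be exceeded at all, the required capacity factor is $\Theta(\log k)$ [3, 5]. To our knowledge, no sublinear ratio and no superconstant lower bound had been proved for a constant capacity factor of 2 or more.

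**Our contributions and techniques.** Logarithms are binary unless marked otherwise, and $\log^*$ is the iterated logarithm. We prove the following.

1. There is a deterministic algorithm that is $(O(\log\log k),3)$-competitive in every metric space and $(O(\log d),3)$-competitive in every $d$-dimensional normed space. It needs neither the optimum nor the number of points. For large capacities, the factor 3 can be replaced by any constant greater than 1.
2. Every $(\rho,c)$-competitive algorithm, even a randomized one, has $\rho=\Omega(2^{\log^*k-\log^*c})$. In Euclidean space it has $\rho=\Omega(2^{(\log^*d-\log^*c)/2})$.

Thus a constant bi-criteria ratio exists in each fixed dimension but not uniformly over dimensions. In particular, the theorem of [12] has no analogue for the maximum distance. The two bounds do not match.

The algorithm keeps a virtual assignment and sends a new point to the end of an augmenting path, as Permutation does [11]. It is well known that spare capacity makes such paths logarithmically short (see, e.g., [10]). We stop the search much earlier. The points left over then have so much capacity around them that they can be matched to whole blocks of reserved slots. We place them using the load balancing potential of [3] and the ball growing of [4].

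The lower bound rests on regular graphs whose edges carry time intervals. The edges present at any one time form a forest, yet nearby edges always overlap in time. We double the range of this overlap at the price of exponentiating the size. The recursion on the highest differing bit is in the spirit of the stepping-up lemma [9] and the $\log^*$ bounds of [7]. The embedding uses the idea of mod 2 homology covers [2].

**Organizations.** Section 2 contains the definitions and a lemma that handles the unknown radius. Section 3 gives the algorithm, whose guarantee is Theorem 3.7. Section 4 proves the lower bound, Theorem 4.4. Section 5 lists the remaining questions.

## 2. Preliminaries

We first recall why the capacities must be relaxed. Put centers of capacity one at $1,\dots,k$ on the line. Present the $k-1$ midpoints between consecutive centers, and then a point at $1$ or $k$, chosen at random. The optimal radius is $1/2$. An online algorithm has only one center left for the last point, at expected distance $(k-1)/2$.

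Throughout, the centers are distinct, the capacities are positive integers, and both are known in advance. At most $\sum_s u(s)$ points arrive, and several may share a location. We write $\mathrm{OPT}_t$ for the optimal radius of the first $t$ points under the capacities $u$. It is nondecreasing in $t$.

**Definition 2.1.** An online algorithm is *bi-criteria $(\rho,c)$-competitive* if it never assigns more than $c\,u(s)$ points to a center $s$, and its expected maximum radius on every fixed sequence of $t$ points is at most $\rho\cdot\mathrm{OPT}_t$.

**Definition 2.2.** A number $D\ge2$ is a *dimension bound* for $S$ if the following holds for all $a>0$ and $t\ge2$. Every subset of $S$ that has pairwise distances greater than $a$ and lies in a ball of radius $ta$ has at most $t^D$ elements.

We may always take $D=\max\{2,\log k\}$. In a $d$-dimensional normed space we may take $D=3d$, since comparing volumes gives the bound $(2t+1)^d\le t^{3d}$.

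**Notations.**

- $B(p,a):=\{s\in S:\operatorname{dist}(p,s)\le a\}$, and $B(Y,a):=\bigcup_{p\in Y}B(p,a)$.
- $w(U):=\sum_{s\in U}w(s)$ for a function $w$ on $S$.
- $r(p):=\mathrm{OPT}_t$ if $p$ is the $t$-th point.

The optimum for a long prefix may send an early point $p$ much farther than $r(p)$. The next lemma shows that little is lost if each point keeps a multiple of its own radius.

**Lemma 2.3.** *Let $X$ be a finite set of points with radii $\varrho(p)\ge0$, and let $w\ge0$ be a function on $S$. Suppose that every nonempty $Y\subseteq X$ satisfies*

$$w\Big(B\big(Y,\max_{p\in Y}\varrho(p)\big)\Big)\ge|Y|.$$

*Then for all $\lambda>2$ and $Y\subseteq X$, the set $U=\bigcup_{p\in Y}B(p,\lambda\varrho(p))$ satisfies*

$$|Y|\le w(U)\,\log\frac{2\lambda+2}{\lambda-2}.$$

**Proof.** The case $U=S$ is immediate. Otherwise put $f(y)=\operatorname{dist}(y,S\setminus U)$. This function is 1-Lipschitz and vanishes on $S\setminus U$, and $f(p)>\lambda\varrho(p)$ for $p\in Y$.

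For $a>0$ let $Y_a=\{p\in Y:a\le f(p)<2a\}$. All radii in $Y_a$ are less than $2a/\lambda$, so the hypothesis gives

$$|Y_a|\le w\big(\{s\in U:\ (1-2/\lambda)a<f(s)<(2+2/\lambda)a\}\big).$$

Integrate over $a>0$ against $da/a$. Each point of $Y$ contributes $\ln2$ on the left. Each $s\in U$ contributes $w(s)\ln\frac{2\lambda+2}{\lambda-2}$ on the right. $\square$

## 3. A fully online algorithm for the OCKCC

Fix $\varepsilon>0$ and a dimension bound $D$. Center $s$ gets

$$b(s):=u(s)+\lceil\varepsilon u(s)\rceil\ \text{ regular slots}\qquad\text{and}\qquad w(s):=\lceil\varepsilon u(s)\rceil\ \text{ spare slots}.$$

A slot holds one point. Let $q$ be the least integer $q\ge6$ with $2^q>(20q^2)^D$, so that $q=O(D\log D)$. Set

$$\sigma:=\lceil\log(32q)\rceil,\qquad H:=q\sigma(2q+1),\qquad \eta:=\min\{\varepsilon,1\},$$

$$\lambda:=\frac{12}{\eta},\qquad g:=\frac{1+\varepsilon}{1+\eta/2},\qquad L:=\Big\lceil\log_g\frac{8H}{\eta}\Big\rceil .$$

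For a point $p$ define

$$\Gamma(p):=B(p,\lambda r(p)),\qquad R(p):=(2L+1)\lambda r(p),$$

and let $\Gamma(Y):=\bigcup_{p\in Y}\Gamma(p)$.

**The virtual assignment.** A point that receives a regular slot is *accepted*. The algorithm keeps a virtual assignment in which each accepted point $p$ is at a center of $\Gamma(p)$, and at most $b(s)$ points are at $s$. This assignment may change, while the actual one never does.

A center $s$ is *full* if $b(s)$ points are virtually at it. Draw an arc $s\to s'$ if some point $p$ virtually at $s$ has $s'\in\Gamma(p)$. The *level* of $s$ is its directed distance to a center that is not full, or $\infty$ if no such center is reachable.

**Blocks.** Before any point arrives, we collect spare slots into blocks. While at least $H$ of them are uncollected, choose $z\in S$ and $\delta\ge0$, with $\delta$ as small as possible, such that $B(z,\delta)$ has at least $H$ uncollected spare slots. Make $H$ of these a *block* with *location* $z$ and *width* $\delta$.

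A block is *eligible* for $p$ if its width is at most $10R(p)$ and its location is within $15R(p)$ of $p$.

---

**Algorithm 1** A fully online algorithm for the OCKCC

**Input:** centers $S$, capacities $u$, numbers $D$ and $\varepsilon$

**Output:** a slot for each arriving point

1. Form the blocks.
2. For each arriving point $p$, do steps 3–5.
3. Compute $r(p)$. Let $s_0$ be a center of least level $\ell$ in $\Gamma(p)$.
4. If $\ell\le L$, take a shortest path $s_0\to\dots\to s_\ell$ to a center that is not full. For each $i<\ell$, virtually move a point that witnesses the arc $s_i\to s_{i+1}$ along that arc. Put $p$ virtually at $s_0$, and give it an actual regular slot at $s_\ell$.
5. If $\ell>L$, call $p$ an *overflow point* and give it a spare slot by Algorithm 2.

---

Step 4 changes the virtual load only at $s_\ell$. Hence the number of used regular slots at each center equals its virtual load, and the required slot is available. Each arc has length at most $2\lambda r(p)$, so an accepted point $p$ is served within distance $R(p)$.

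**Proposition 3.1.** *Every set $Y$ of arrived points satisfies $b(\Gamma(Y))\ge g|Y|$.*

**Proof.** For any nonempty set of points, the optimal assignment at the arrival of its last member verifies the hypothesis of Lemma 2.3, with weights $u$ and radii $r$. Since $\lambda-2\ge10/\eta$,

$$\log\frac{2\lambda+2}{\lambda-2}=1+\log\Big(1+\frac3{\lambda-2}\Big)\le1+\frac\eta2 .$$

Thus $|Y|\le(1+\eta/2)\,u(\Gamma(Y))$. The claim follows from $b\ge(1+\varepsilon)u$. $\square$

**Proposition 3.2.** *The level of a center never decreases.*

**Proof.** Let $\ell(\cdot)$ denote the levels before an execution of step 4. A point $p'$ moved from $s_i$ to $s_{i+1}$ satisfies $\ell(s')\ge\ell(s_i)-1=\ell(s_{i+1})$ for all $s'\in\Gamma(p')$. The new point is also placed at a center of least level in its own set $\Gamma$.

Therefore every arc $s\to s'$ after the step satisfies $\ell(s)\le\ell(s')+1$. Every center that is not full after the step has $\ell=0$. So the new level of each center $s$ is at least $\ell(s)$. $\square$

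**Lemma 3.3.** *The overflow points can be matched to distinct eligible blocks.*

**Proof.** Let $Y$ be a nonempty set of overflow points, and consider the moment when its last member $p^*$ arrives. Put $U_0=\Gamma(Y)$. Let $U_{i+1}=\Gamma(X_i)$, where $X_i$ is the set of points virtually at centers of $U_i$.

By Proposition 3.2, all levels in $U_0$ exceed $L$. Hence all levels in $U_i$ exceed $L-i$. For $i\le L$ the centers of $U_i$ are therefore full, and $|X_i|=b(U_i)$. Repeated use of Proposition 3.1 gives

$$b(U_L)\ge g^{L+1}|Y|. \tag{1}$$

Moreover, $U_L\subseteq B(Y,R(p^*))$ and $w\ge\eta b/2$. By the choice of $L$,

$$w\big(B(Y,R(p^*))\big)\ge4H|Y|.$$

Apply Lemma 2.3 to the overflow points, with weights $w/(4H)$, radii $R$ and multiplier 5. For every set $Y$ of overflow points we obtain

$$w\Big(\bigcup_{p\in Y}B(p,5R(p))\Big)\ge2H|Y|. \tag{2}$$

Now fix $p\in Y$. Blocks are formed in order of nondecreasing width. Once all blocks of width at most $10R(p)$ have been formed, fewer than $H$ spare slots in $B(p,5R(p))$ are uncollected. Otherwise they would yield one more such block, as they are all within $10R(p)$ of any one of them. Also, a block of width at most $10R(p)$ with a slot in $B(p,5R(p))$ is eligible for $p$.

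So at least $H|Y|$ of the slots counted in (2) belong to blocks that are eligible for some point of $Y$. There are at least $|Y|$ such blocks, and Hall's theorem applies. $\square$

The matching of Lemma 3.3 is not known online. We now show that the $H$ slots in each block make up for this. We need two lemmas, which use the methods of [3] and [4] respectively.

**Lemma 3.4.** *Consider $N$ machines with integer sizes $m_i\ge1$. Jobs arrive, each with a set of allowed machines. Suppose that some assignment to allowed machines gives at most $m_i$ jobs to each machine $i$. Send each job to an allowed machine that minimizes the increase of*

$$\Phi=\sum_i(3/2)^{n_i/m_i},$$

*where $n_i$ counts the jobs on machine $i$. Then $n_i\le m_i\log_{3/2}(2N)$ for all $i$.*

**Proof.** Let $n_i$ and $\Phi$ denote the final values. By convexity, $(3/2)^{1/m_i}-1\le1/(2m_i)$. So a job that the assumed assignment sends to $i$ raises the potential by at most $(3/2)^{n_i/m_i}/(2m_i)$. Summing over the jobs gives $\Phi-N\le\Phi/2$, that is, $\Phi\le2N$. $\square$

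**Lemma 3.5.** *Let $N_a\subseteq S$ be a maximal set with pairwise distances greater than $a>0$. It can be partitioned into groups, colored with $q$ colors, with the following properties. Each group lies in a ball of radius $10qa$ and has fewer than $2^q$ elements. Distinct groups of the same color are more than $10a$ apart.*

**Proof.** Let $W_0=N_a$. In round $i$, start with $T=W_{i-1}$ and $W_i=\emptyset$, and repeat the following until $T$ is empty. Pick $z\in T$ and put $T_j=T\cap B(z,10ja)$. Take the least $j\ge0$ with $|T_{j+1}|\le2|T_j|$. Make $T_j$ a group of color $i$, add $T_{j+1}\setminus T_j$ to $W_i$, and delete $T_{j+1}$ from $T$.

Since $|T_q|\le(10q)^D<2^q$, we have $j<q$. This gives the bounds on radius and size. The separation follows from the deletion of $T_{j+1}$.

Because $|T_{j+1}\setminus T_j|\le|T_j|$, there is an injection from $W_i$ into $W_{i-1}\setminus W_i$ that moves each element by at most $20qa$. Hence, for all $z$ and $x$,

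$$|W_{i-1}\cap B(z,x+20qa)|\ge2\,|W_i\cap B(z,x)|.$$

An element $z\in W_q$ would give $2^q\le|N_a\cap B(z,20q^2a)|\le(20q^2)^D$, a contradiction. So $q$ rounds suffice. $\square$

**Regions and machines.** While the optimum is zero, every point lies on a center and is accepted there. So an overflow point $p$ has $R(p)>0$. Its *scale* is the least $a=2^j$, $j\in\mathbb Z$, with $a\ge15R(p)$. Scales are nondecreasing in time.

When a scale $a=2^j$ first occurs, we form the groups of Lemma 3.5. The *type* of a group is the pair consisting of its color and $j\bmod\sigma$. There are $q\sigma$ types, and each block reserves $2q+1$ of its slots for each type.

The *core* of a group is the set of blocks of width at most $a$ located within $3a$ of the group. Its *region* is the union of the core with all regions of the same type and smaller scale that meet the core. The region inherits the type and scale of the group. We claim the following.

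- **(R1)** The blocks of a region of scale $a$ have width at most $a$ and are located within $4a$ of its group. In particular, their locations are within $32qa$ of one another.
- **(R2)** Regions of different groups with the same type and scale are disjoint. If regions of the same type and different scales meet, the one of smaller scale is contained in the other.

Both follow by induction on the scale. A smaller scale of the same type is at most $a/(32q)$, so the locations in such a region are within $a$ of one another. This proves (R1). The first part of (R2) then follows from the separation of the groups.

For the second part, let a region of smaller scale meet the new region. If it meets the core, it is included. Otherwise it meets an included region that does meet the core, and by induction it is contained in that one.

By (R2), a region is a disjoint union of *pieces*. These are the maximal regions of the same type and smaller scale inside it, and the remaining single blocks. Every piece contains a block of the core. Attach the piece to an element of the group within $3a$ of that block's location.

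The pieces attached to one element form a *machine*, whose size is its number of blocks. We discard empty machines. A region has fewer than $2^q$ machines, and the block locations in one machine are within $8a$ of one another.

---

**Algorithm 2** Placing an overflow point

**Input:** an overflow point $p$ of scale $a$

**Output:** a spare slot for $p$

1. If the scale $a$ is new, form its groups, regions and machines.
2. Choose $z\in N_a$ within $2a$ of $p$. Give $p$ the region and type of the group containing $z$.
3. Allow $p$ those machines of this region that contain a block eligible for $p$.
4. Choose one by the rule of Lemma 3.4, run separately for each group.
5. Give $p$ an unused slot of its type in any block of that machine.

---

**Lemma 3.6.** *Algorithm 2 always finds a slot, and this slot is within $300R(p)$ of $p$.*

**Proof.** Some center is within $r(p)\le a$ of $p$, so the element $z$ exists. Every block eligible for $p$ has width at most $a$ and is located within $a$ of $p$. Hence it lies in the core of the chosen group.

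Fix a matching as in Lemma 3.3. It shows that the points of any one group satisfy the hypothesis of Lemma 3.4. Let $M$ be the machine chosen for $p$. The number of points of this group sent to $M$, including $p$, is at most

$$|M|\log_{3/2}2^{q+1}\le2q|M|.$$

Consider any other earlier point that used a slot of the same type in $M$. By (R2), it has smaller scale and its region lies in a piece of $M$. Its matched block is therefore in $M$, so there are at most $|M|$ such points. Since $M$ has $(2q+1)|M|$ slots of this type, one is available for $p$.

The machine $M$ contains a block located within $a$ of $p$. So the chosen slot is within $a+8a+a=10a<300R(p)$ of $p$. $\square$

**Theorem 3.7.** *Algorithm 1 assigns at most $u(s)+2\lceil\varepsilon u(s)\rceil$ points to each center $s$. At every time $t$, its maximum radius is at most*

$$O\big(\varepsilon^{-2}\log(D/\varepsilon)\big)\cdot\mathrm{OPT}_t\quad\text{if }\varepsilon\le1,\qquad O\Big(1+\frac{\log D}{\log(1+\varepsilon)}\Big)\cdot\mathrm{OPT}_t\quad\text{if }\varepsilon\ge1 .$$

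**Proof.** Every point receives its own slot, and center $s$ has $b(s)+w(s)$ slots. By Lemma 3.6 and the bound for accepted points, the radius is at most $300(2L+1)\lambda\,\mathrm{OPT}_t$. Note that $\log H=O(\log D)$.

For $\varepsilon\le1$ we have $\lambda=12/\varepsilon$ and $g\ge1+\varepsilon/3$, so $L=O(\varepsilon^{-1}\log(D/\varepsilon))$. For $\varepsilon\ge1$ we have $\lambda=12$ and $g=2(1+\varepsilon)/3$, so $L=O(1+\log D/\log(1+\varepsilon))$. $\square$

**Corollary 3.8.** *For every $c\ge3$ there is a deterministic $(O(1+\log D/\log c),\,c)$-competitive algorithm for the OCKCC. In particular, the ratio $(O(\log\log k),3)$ is achievable in every metric space, and $(O(\log d),3)$ in every normed space of dimension $d\ge2$. If all capacities are at least 2, the factor 3 can be replaced by 2.*

**Proof.** Take $\varepsilon=\lfloor(c-1)/2\rfloor$ and the dimension bounds given after Definition 2.2. For the last claim take $\varepsilon=1/3$, and note that $2\lceil u/3\rceil\le u$ for every integer $u\ge2$. $\square$

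For fixed $\varepsilon$, the running time is polynomial in the total capacity. The values $r(p)$ are computed by bipartite matching.

## 4. A lower bound for the semi-online OCKCC

We now let the algorithm know the optimal radius and the number of points, and we allow randomization. The hard inputs come from the following graphs.

**Definition 4.1.** A *timed graph* is a finite simple graph with an interval $I_e=[a_e,b_e]$ on each edge, such that for every real $z$ the edges with $z\in I_e$ form a forest. These edges are *active* at $z$. The graph has *reach* $\tau$, a positive integer, if $I_e\cap I_f\ne\emptyset$ whenever $e$ and $f$ lie on a common walk with at most $\tau$ edges.

Any simple graph becomes a timed graph of reach 1 when its edges are given disjoint intervals. A timed graph of reach $\tau$ has no cycle with at most $\tau$ edges, because pairwise intersecting intervals have a common point.

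**The lift.** Let $G$ be a timed graph. Name its edges $1,\dots,h$ so that $b_1\ge\dots\ge b_h$, and put

$$m(e):=\max\{j:b_j\ge a_e\}.$$

Then $e\le m(e)$. More generally,

$$I_e\cap I_f\ne\emptyset\quad\Longrightarrow\quad f\le m(e). \tag{3}$$

If $e\le j\le m(e)$, then $b_j\in I_e$. Consequently, for each $j$,

$$F_j:=\{e:\ e\le j\le m(e)\}\ \text{ is a forest.} \tag{4}$$

Read a string $x\in\{0,1\}^h$ as an integer whose most significant bit is bit $h$. Let $x^e$ be $x$ with bit $e$ flipped.

The *lift* $G'$ has vertex set $V(G)\times\{0,1\}^h$. For each edge $e=vw$ of $G$ and each $x$, it has an edge joining $(v,x)$ and $(w,x^e)$. We say that this edge lies *over* $e$. Its interval runs from the least to the greatest integer that agrees with $x$ in all bits above $m(e)$. Both endpoints give the same interval, since $e\le m(e)$.

The vertex $(v,x)$ has exactly one edge over each edge at $v$. So $G'$ has the same degrees as $G$. Also, a walk in $G'$ that never immediately retraces an edge projects to a walk in $G$ with the same property. In a forest, such a walk is a path.

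**Lemma 4.2.** *If $G$ is a timed graph of reach $\tau$, then $G'$ is a timed graph of reach $2\tau$.*

**Proof.** Suppose that the edges active at some $z$ contain a cycle $Z$. All intervals have integer endpoints, so we may assume that $z$ is an integer in $[0,2^h-1]$.

Let $j$ be the highest bit in which the string of some vertex of $Z$ differs from $z$. It exists because adjacent vertices have different strings. Call a vertex of $Z$ *high* if its string differs from $z$ in bit $j$.

All strings on $Z$ agree above bit $j$, so every edge of $Z$ lies over some $e\le j$. If such an edge has a high endpoint, then $j\le m(e)$, because the edge is active at $z$. Thus all edges of $Z$ with a high endpoint lie over $F_j$. There are two cases.

1. All vertices of $Z$ are high. Then $Z$ projects to a closed walk in $F_j$.
2. Some vertex is not high. Take a maximal run of high vertices on $Z$, together with the two edges that bound it. Both of these edges flip bit $j$. So the projection is a walk in $F_j$ that uses the edge $j$ twice.

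In both cases the projected walk never immediately retraces an edge, yet it is not a path. This contradicts (4). Hence $G'$ is a timed graph.

For the reach, take a walk in $G'$ with at least 2 and at most $2\tau$ edges. Split it at a vertex $(v,x)$ into two nonempty parts with at most $\tau$ edges each. Suppose that its first edge lies over $e$. By (3) and the reach of $G$, the first part flips no bit above $m(e)$. Hence $x$ belongs to the interval of the first edge. By symmetry, $x$ also belongs to the interval of the last edge. $\square$

**Lemma 4.3.** *Let $c$ be a positive integer, let $G$ be a $4c$-regular timed graph of reach $\tau$ with $h$ edges, and let $\alpha\in\{1,2\}$. There are $|V(G')|$ centers of capacity one in $(\mathbb R^{h+1},\|\cdot\|_\alpha)$ and a random sequence of points with the following properties. The sequence has a fixed length and always has optimal radius 1. Every online algorithm that assigns at most $c$ points to each center has expected maximum radius at least $\tau^{1/\alpha}/2$.*

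**Proof.** *The centers.* Regard $x\in\{0,1\}^h$ as a set of edges of $G$, and let $\partial x$ be its set of vertices of odd degree. Number the subsets of $V(G)$ by distinct integers, and let $\iota(v,x)$ be the number of the symmetric difference $\partial x\,\triangle\,\{v\}$. For each vertex $(v,x)$ of $G'$, place a center at

$$\varphi(v,x):=\big(x,\ \tau\,\iota(v,x)\big)\in\mathbb R^{h+1}.$$

These are distinct integer points. Adjacent vertices of $G'$ have the same value of $\iota$, so their centers are at distance 1. We claim that for every edge $e$ at $v$,

$$\|\varphi(v,x)-\varphi(w,y)\|_\alpha<\tau^{1/\alpha}\quad\Longrightarrow\quad x\text{ and }y\text{ agree above bit }m(e). \tag{5}$$

Indeed, the assumption forces $\iota(v,x)=\iota(w,y)$. The set $J$ of bits where $x$ and $y$ differ therefore has $\partial J=\{v\}\triangle\{w\}$. It has fewer than $\tau$ edges, so it contains no cycle. Hence $J$ is empty or is a path from $v$ to $w$. The edge $e$ followed by $J$ is a walk with at most $\tau$ edges, and (5) follows from (3).

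*The points.* Choose $z\in\{0,1\}^h$ uniformly at random, and fix an endpoint $v_e$ of each edge $e$. Process the edges of $G$ in a fixed order of nonincreasing $m(e)$. For edge $e$, present the points $\varphi(v_e,x)$ for all $2^{m(e)}$ strings $x$ that agree with $z$ above bit $m(e)$, in increasing order of $x$. Call these points *batch $e$*.

*The optimum.* The points correspond bijectively to the edges of $G'$ active at $z$. By Lemma 4.2, these edges form a forest. Root each tree, and assign each point to the center at the child endpoint of its edge. This respects the capacities and has radius at most 1.

Let $S_z:=\{\varphi(v,z):v\in V(G)\}$. One point of each batch lies in $S_z$, and $h=2c|S_z|$. So radius zero is impossible, and the optimum is exactly 1.

*The algorithm.* Call a point *near* if it is assigned at distance less than $\tau^{1/\alpha}$. Let $\theta$ be the probability that all points are near.

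Fix a position in batch $e$. The input up to that position depends only on the bits of $z$ above $m(e)$. Condition on these bits and on the random choices of the algorithm. This determines the center $\varphi(w,y)$ that receives the point, while the other $m(e)$ bits of $z$ remain uniform.

If the point is near, (5) shows that $y$ agrees with $z$ above bit $m(e)$. The center then lies in $S_z$ with conditional probability $2^{-m(e)}$. So each point of batch $e$ is assigned to $S_z$ with probability at least $\theta\,2^{-m(e)}$.

The algorithm assigns at most $c|S_z|$ points to $S_z$. Taking expectations,

$$c|S_z|\ \ge\ \sum_{e}2^{m(e)}\cdot\theta\,2^{-m(e)}=\theta h=2c\,\theta\,|S_z|.$$

Thus $\theta\le1/2$, and the expected maximum radius is at least $\tau^{1/\alpha}/2$. $\square$

**Theorem 4.4.** *Let $c$ be a positive integer. Every randomized $(\rho,c)$-competitive algorithm for the OCKCC with $k$ centers in general metric spaces has*

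$$\rho=\Omega\big(2^{\log^*k-\log^*c}\big).$$

*Every such algorithm for arbitrary center sets in Euclidean $\mathbb R^d$ has*

$$\rho=\Omega\big(2^{(\log^*d-\log^*c)/2}\big).$$

*Both bounds hold for unit capacities, with the optimal radius and the number of points known in advance. The implied constants are absolute.*

**Proof.** Let $G_0$ be the complete graph on $4c+1$ vertices with disjoint intervals, and let $G_{i+1}$ be the lift of $G_i$. By Lemma 4.2, $G_i$ is a $4c$-regular timed graph of reach $2^i$. Its number of edges $h_i$ satisfies

$$2h_0\le20c^2,\qquad 2h_{i+1}=2h_i\,2^{h_i}\le2^{2h_i}.$$

Hence $\log^*(2h_i)\le i+\log^*c+O(1)$.

Lemma 4.3, applied to $G_i$, uses at most $h_{i+1}$ centers in dimension $h_i+1$. By averaging over $z$, some fixed sequence forces $\rho\ge2^{i/\alpha}/2$.

For the first bound, take $\alpha=1$ and $i=\log^*k-\log^*c-C$, where $C$ is a sufficiently large absolute integer. Then $h_{i+1}\le k$, and we add remote centers until there are exactly $k$. For the second bound, take $\alpha=2$ and $i=\log^*d-\log^*c-C$, so that $h_i+1\le d$. If $i<0$, the claimed bound follows from $\rho\ge1$. $\square$

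Repeating each point $u$ times gives the same bounds for any common capacity $u$, so they are not caused by small capacities.

## 5. Concluding remarks

For every constant capacity factor $c\ge3$, the optimal ratio of the OCKCC lies between $\Omega(2^{\log^*k})$ and $O(\log\log k)$. In Euclidean space it lies between $\Omega(2^{(\log^*d)/2})$ and $O(\log d)$. This decides whether a constant bi-criteria ratio exists for this problem. We have not determined the exact growth rate, which is the main remaining question.

Two other cases are left open. For unit capacities and $c=2$, our method gives only $O(\log k)$. To see this bound, take $\varepsilon=1$ and $L=\lceil\log_g 2k\rceil$ and omit the spare slots, since (1) then excludes overflow. Finally, our algorithm takes the centers as given. The lower bound also applies when the $k$ centers must be selected online from a set of candidates, but we have no corresponding algorithm.

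## References

[1] B. M. Anthony and C. Chung, Online bottleneck matching, *Journal of Combinatorial Optimization*, 27 (2014), 100–114.

[2] G. Arzhantseva, E. Guentner and J. Špakula, Coarse non-amenability and coarse embeddings, *Geometric and Functional Analysis*, 22 (2012), 22–36.

[3] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, On-line routing of virtual circuits with applications to load balancing and machine scheduling, *Journal of the ACM*, 44 (1997), 486–504.

[4] B. Awerbuch and D. Peleg, Sparse partitions, *Proceedings of FOCS*, (1990), 503–513.

[5] Y. Azar, J. Naor and R. Rom, The competitiveness of on-line assignments, *Journal of Algorithms*, 18 (1995), 221–237.

[6] J. Bar-Ilan, G. Kortsarz and D. Peleg, How to allocate network centers, *Journal of Algorithms*, 15 (1993), 385–415.

[7] M. Bun, K. Nissim, U. Stemmer and S. Vadhan, Differentially private release and learning of threshold functions, *Proceedings of FOCS*, (2015), 634–649.

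[8] M. Cygan, M. T. Hajiaghayi and S. Khuller, LP rounding for $k$-centers with non-uniform hard capacities, *Proceedings of FOCS*, (2012), 273–282.

[9] P. Erdős, A. Hajnal and R. Rado, Partition relations for cardinal numbers, *Acta Mathematica Academiae Scientiarum Hungaricae*, 16 (1965), 93–196.

[10] A. Gupta, A. Kumar and C. Stein, Maintaining assignments online: matching, scheduling, and flows, *Proceedings of SODA*, (2014), 468–479.

[11] B. Kalyanasundaram and K. Pruhs, Online weighted matching, *Journal of Algorithms*, 14 (1993), 478–488.

[12] B. Kalyanasundaram and K. Pruhs, The online transportation problem, *SIAM Journal on Discrete Mathematics*, 13 (2000), 370–383.

[13] E. Liberty, R. Sriharsha and M. Sviridenko, An algorithm for online $k$-means clustering, *Proceedings of ALENEX*, (2016), 81–89.

[14] R. Yang, D. Xu, Y. Xu and D. Zhang, An adaptive probabilistic algorithm for online $k$-center clustering, *Journal of Industrial and Management Optimization*, 15 (2019), 565–576.
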